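# Stable Sampling with Structure – A Sharp Lower Bound for Graph Laplacian Models with at Least Four Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many linear measurements are needed to sample stably the signals that are sparse under a graph Laplacian $L$. Consider any undirected graph with nonnegative weights, $N$ vertices and $t$ connected components, and let $4\le k\le N$. We prove that a restricted isometry with a fixed constant on the cosparse analysis model $\{x:\|Lx\|_0\le k\}$ requires order $t+k\log(eN/k)$ measurements. This matches the subspace-counting upper bound used by Kotzagiannidis and Davies. On connected graphs the same holds for the sparse synthesis model. The proof combines the maximum principle with optimal transport and needs no bound on degrees or weights. It also gives the minimax denoising risk of the analysis model. The lower bound does not extend to two related operators. For each power $L^j$ with $j\ge2$, and for the parametric circulant Laplacian, we construct weighted graphs whose analysis models have $\binom Nk$ subspaces and yet admit a restricted isometry with $2k$ measurements.

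## 1. Introduction

A signal model is useful for an inverse problem to the extent that it reduces the number of measurements needed for stable reconstruction. For a Union of Subspaces (UoS) model, this number is at most of the order of the subspace dimension plus the logarithm of the number of subspaces [4], [5]. Kotzagiannidis and Davies [1] characterized the subspaces of two such models on graphs: the *cosparse analysis* model of the Laplacian $L$, and the *sparse synthesis* model of its pseudoinverse $L^\dagger$. On a connected graph with $N$ vertices, both consist of $\binom Nk$ subspaces of dimension $k$ when $2\le k\le N-2$. They showed that $2k-1$ measurements give uniqueness in the analysis model, whereas the available guarantee for stability requires order $k\log(eN/k)$. They then asked which structure makes a UoS model desirable, and proposed to look for graph-based models with better robust sampling guarantees.

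We show that, for $k\ge4$, no choice of graph or nonnegative weights lowers this order for the analysis model of $L$. We also show that the logarithm can be removed entirely, on suitable weighted graphs, for two other operators studied in [1].

**Why is counting not enough?** Many subspaces may lie very close to one another. The Green's functions of a graph are often dominated by a few low frequencies, and the weights can make this domination arbitrarily strong. A lower bound therefore needs signals that have few knots (nonzero entries of $Lx$) and are also well separated. On a graph of bounded degree the impulses $e_v$ serve this purpose, but in general an impulse may have $N$ knots. Our main step supplies a substitute. On every connected graph, and for every subspace of dimension $o(N^{1/3}/\log^3N)$, some signal with at most *four* knots is almost orthogonal to that subspace.

**Contributions.**

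1. For every weighted graph and $4\le k\le N$, the analysis model contains $\exp(ck\log(eN/k))$ unit vectors at mutual distance at least $1$, where $c>0$ is absolute. On connected graphs they also belong to the synthesis model (Thm. 3.1).
2. For the same range of $k$, we obtain the exact order of the number of measurements needed for a restricted isometry, and of the minimax denoising risk of the analysis model (Cors. 5.1, 5.2).
3. We construct weighted graphs on which $2k$ measurements suffice for the analysis model of $L^j$, $j\ge2$. We do the same for the parametric Laplacian $L_\alpha$ on weighted complete circulant graphs of odd order (Props. 4.1, 4.2).

**Related Work.** The comparison of analysis and synthesis models originates in [2], [3], and Laplacian sparsity also underlies graph trend filtering [6]. The necessary condition for stable sampling in [4] involves the separation of the subspaces as well as their number, so it gives no bound that is uniform over graphs. Giryes, Plan and Vershynin [7] derived lower bounds for cosparse models from packings, for two-dimensional finite differences and for Gaussian operators. Our passage from a packing to a measurement bound is the same volume argument.

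The closest lower bounds rely on impulses. Shen, Han and Han [8] proved the rate $k\log(eN/k)$ for splines on the line once there are enough knots to form an impulse. For signals with few nonzero edge differences, Padilla et al. [9] treated trees, and Fan and Guan [10] treated general graphs. The bound in [10, Thm. 3.3] assumes sparsity at least four times the average degree $\Delta$ and loses a factor $\Delta$. They remove that loss by reweighting the measure of sparsity. For the Laplacian model, the impulse argument likewise gives order $(k/\Delta)\log(eN\Delta/k)$ when $k$ exceeds a multiple of $\Delta$. Our bound removes both the restriction and the loss without changing the model.

Two ideas in the proof come from elliptic equations. Examining the points where a tilted function is maximal is the Aleksandrov–Bakelman–Pucci method; see [11] for a discrete version. Using optimal transport to show that a balanced system of forces must be nearly degenerate follows the spirit of Serre's compensated integrability [12]. We prove the estimates we need directly.

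Sect. 2 collects notation and standard facts. Sect. 3 proves the packing theorem, Sect. 4 gives the two constructions, and Sect. 5 derives the sampling and recovery bounds. Sect. 6 concludes, and two auxiliary proofs are given in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $e_v$ for the canonical basis vectors and $\mathbf 1$ for the all-ones vector. The orthogonal projector onto a subspace $W$ is $P_W$. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_d$ a constant depending only on $d$. Their values may change from line to line.

### 2.2. Graph Theory

A graph $G$ has a vertex set $V$ of size $N$ and a symmetric, entrywise nonnegative adjacency matrix $A$ with zero diagonal. Its Laplacian is given by $(Lx)(v)=\sum_uA_{vu}(x(v)-x(u))$. The *knots* of $x$ are the vertices at which $Lx\ne0$.

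Let $G$ be connected, let $B\subset V$ satisfy $1\le|B|\le N/2$, and put $U=V\setminus B$. The submatrix $L_{U,U}$ is positive definite and has a nonnegative inverse. For $v\in U$, the *Green's function* $g_v\in\mathbb R^V$ is column $v$ of this inverse, extended by zero on $B$. We have $g_v(z)=g_z(v)$ for $z\in U$. The ratio $g_v(z)/g_v(v)$ is the probability that the random walk from $z$ reaches $v$ before $B$ [13, Ch. 2].

Contract $B$ to one vertex $o$, and put $V'=U\cup\{o\}$ and $n=|V'|\in(N/2,N]$. The contracted graph has symmetric weights $w_{uv}=A_{uv}$ for $u,v\in U$, $w_{uo}=\sum_{z\in B}A_{uz}$ and $w_{oo}=0$. Set $g_o=0$, and for $u,v\in V'$ define
$$F_{vu}=w_{vu}(g_v-g_u),\qquad b_v=\sum_{u\in V'}F_{vu}.$$
The identity $L_{U,U}^{-1}L_{U,U}=I$ and the antisymmetry of $F_{vu}$ give
$$b_v=e_v\quad(v\in U),\qquad b_o=-\sum_{z\in U}e_z. \tag{1}$$

For fixed $v$, a linear combination of $d$ of the signals $F_{vu}$ has at most $d+1$ knots outside $B$. If $|B|=1$, it has at most $d+1$ knots in total, because then $L(g_v-g_u)=e_v-e_u$.

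### 2.3. Log-Concave Measures and Transport

Let $\gamma$ be the standard Gaussian measure on a Euclidean space $W$. We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave [14].

**(F2)** A probability measure with a log-concave density relative to $\gamma$ has covariance at most the identity [15].

**(F3)** A real log-concave random variable satisfies $(\mathbb EX^2)^{1/2}\le C\,\mathbb E|X|$. A log-concave probability density on $\mathbb R^d$ with identity covariance is bounded by $C_d$ [16, Sect. 5].

**(F4)** If $\mu$ is centred and its covariance has eigenvalues $\lambda_i$, then its relative entropy satisfies $D(\mu\|\gamma)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i)$. This restates the maximum entropy property of Gaussians [17].

**(F5)** Let $\pi$ be a probability measure with full support on a finite set, and let $\Phi$ map that set to $W$. There are real numbers $a(I)$ and a coupling $(y,I)$ of $\gamma$ and $\pi$ such that, almost surely, $I$ maximizes $\langle y,\Phi(\cdot)\rangle-a(\cdot)$. This is Kantorovich duality [18, Thm. 5.10].

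## 3. The Size of the (Co)sparse Signal Model on Graphs

### 3.1. Problem Statement and Context

For a square matrix $\Omega$, let $\mathcal A_k(\Omega)=\{x\in\mathbb R^N:\|\Omega x\|_0\le k\}$. The analysis and synthesis models of [1] are
$$\mathcal A_k=\mathcal A_k(L),\qquad \mathcal S_k=\{L^\dagger z:\|z\|_0\le k\}.$$
A matrix $M\in\mathbb R^{m\times N}$ has the *Restricted Isometry Property* (RIP) with constant $\delta\in(0,1)$ on a model if all $x,x'$ in the model satisfy
$$(1-\delta)\|x-x'\|^2\le\|M(x-x')\|^2\le(1+\delta)\|x-x'\|^2.$$

To bound $m$ from below, we construct many separated signals. We find them one at a time, each almost orthogonal to the span $W$ of its predecessors.

The idea is electrical. If $y\in W$ is used as a source, then $\langle y,F_{vu}\rangle$ is the current from $v$ to $u$. At a maximum of the potential all currents point outwards, so their absolute sum equals the source at that vertex. When $W$ has small dimension, the source at a typical vertex is small. We show that, at a suitable vertex, all currents are simultaneously small with appreciable probability. This forces the vectors $P_WF_{vu}$ to lie near a subspace of bounded dimension, so that a few of them can be combined to nearly cancel.

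### 3.2. Currents of Random Sources

Throughout Sects. 3.2 and 3.3, $G$ is connected and $B$ is as in Sect. 2.2. We measure the total current produced by a unit source at $z$, and its mean square, by
$$T_z=\sum_{u,v\in V'}|F_{vu}(z)|,\qquad \Theta^2=\frac1N\sum_{z\in V}T_z^2.$$

**Lemma 3.1.** *For every integer $s$ with $1\le s\le N/2$, there is a set $B$ of size $s$ with $\Theta\le5N/s$.*

*Proof.* See Appendix A.

Fix a subspace $W\subset\mathbb R^V$ of dimension $\ell\ge1$, with projector $P$ and standard Gaussian measure $\gamma$. Fix an integer $1\le p\le N/2$, and set
$$h=\log\frac{2eN}{p},\qquad \tau=8\sqrt{\frac{h\ell}{N}},\qquad \rho_v(y)=\frac1\tau\sum_{u\in V'}|\langle y,F_{vu}\rangle|.$$
By (1) and Cauchy–Schwarz,
$$\sum_{v\in V'}\|Pb_v\|\le2\sum_{z\in V}\|Pe_z\|\le2\sqrt{N\ell}. \tag{2}$$
For a multiset $I$ of vertices of $V'$, define
$$Z(I)=\int_W\exp\Big(-\sum_{v\in I}\rho_v(y)\Big)\,d\gamma(y),$$
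where the sum counts multiplicities.

**Lemma 3.2.** *Let $I=\{v_1,\dots,v_p\}$ consist of independent uniform vertices of $V'$. Then $\mathbb E[-\log Z(I)]\le p(h+1)$.*

*Proof.* Let $\pi$ be the law of the multiset $I$. Its entropy is at most $\log\binom{n+p-1}{p}\le ph$. Apply (F5) with $\Phi(I)=\sum_{v\in I}Pg_v$.

Write $I^{i,u}$ for $I$ with $v_i$ replaced by $u$, and put
$$\beta_{iu}=w_{v_iu}\big(a(I)-a(I^{i,u})\big),\qquad H_I(y)=\sum_{i=1}^p\sum_{u\in V'}\big|\langle y,F_{v_iu}\rangle-\beta_{iu}\big|.$$
Under the coupling, $I$ is a maximizer, so every quantity inside an absolute value is nonnegative. Moreover $\mathbb E\sum_u\beta_{iu}=0$ for each $i$, since $v_i$ is uniform given the other vertices and $w$ is symmetric. If $n_v$ is the multiplicity of $v$ in $I$, we obtain
$$\mathbb EH_I(y)=\sum_{v\in V'}\mathbb E\big[n_v\langle y,b_v\rangle\big].$$

Let $q=p/n\le1$ and $\kappa=\sqrt{2\log(1/q)}$. We have $\mathbb En_v=q$ and $\mathbb En_v^2\le2q$. A standard normal variable $Y$ satisfies $\mathbb E(Y-\kappa)_+^2\le\frac12e^{-\kappa^2/2}=q/2$. Hence, for any coupling of $n_v$ and $Y$,
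$$\mathbb E[n_vY]\le q\kappa+\sqrt{2q\cdot q/2}=q(\kappa+1)\le2q\sqrt h.$$
Together with (2) and $n>N/2$, this gives
$$\mathbb EH_I(y)\le4q\sqrt{hN\ell}\le p\tau. \tag{3}$$

Now fix $I$. As a function of the shifts $(\beta_{iu})$, the integral $\int e^{-H_I/\tau}d\gamma$ is even, and it is log-concave by (F1). It is therefore largest at zero shift, where it equals $Z(I)$. The conditional law of $y$ given $I$ is at most $\gamma/\pi(I)$. By Jensen's inequality,
$$Z(I)\ge\int e^{-H_I/\tau}d\gamma\ge\pi(I)\exp\big(-\mathbb E[H_I(y)\mid I]/\tau\big).$$
Take logarithms, average over $I$, and use (3) and the entropy bound. ∎

### 3.3. Signals with Few Knots Outside a Subspace

**Proposition 3.1.** *Let $G$ be connected, and let $B$, $W$ and $p$ be as above. For every integer $d\ge1$ there is a signal $x$ with at most $d+1$ knots outside $B$ such that $\|x\|\ge1$ and*
$$\|Px\|\le C_d\,h^{3/2}\left[\Big(\frac Np\Big)^{1/d}\sqrt{\frac\ell N}+\Theta\sqrt{\frac{p-1}{N}}\right]. \tag{4}$$
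*If $|B|=1$, then $x$ has at most $d+1$ knots in total.*

*Proof.* **Step 1: choice of a vertex.** Let $f(j)=\mathbb E[-\log Z(\{v_1,\dots,v_j\})]$ for $0\le j\le p$, with $\tau$ fixed. This function is nondecreasing and $f(0)=0$. By Lemma 3.2, some $j<p$ satisfies $f(j+1)-f(j)\le h+1$. We also have
$$f(j)\le2(p-1)(h+1), \tag{5}$$
because $j=0$ if $p=1$, and $p\le2(p-1)$ otherwise.

Put $J=\{v_1,\dots,v_j\}$ and $v=v_{j+1}$. Define
$$d\mu_J=Z(J)^{-1}e^{-\sum_{u\in J}\rho_u}\,d\gamma,\qquad \Lambda=-\log\int e^{-\rho_v}\,d\mu_J\ge0.$$
Then $\mathbb E\Lambda=f(j+1)-f(j)\le h+1$.

The measure $\mu_J$ is even and log-concave. Its covariance $\Sigma_J$ is positive definite, and at most the identity by (F2). Let $W_J\subset W$ be spanned by its eigenvectors with eigenvalue below $1/4$. Each such eigenvalue contributes more than $1/4$ to the bound in (F4), so
$$\dim W_J\le4D(\mu_J\|\gamma)\le-4\log Z(J). \tag{6}$$

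Set $X=\sum_u\|P_{W_J}F_{vu}\|$. Since $v$ is uniform and independent of $J$,
$$\mathbb E[X\mid J]\le\frac1n\sum_{z\in V}T_z\|P_{W_J}e_z\|\le2\Theta\sqrt{\frac{\dim W_J}{N}}.$$
By (5), (6) and Jensen's inequality,
$$\mathbb EX\le\bar X:=6\Theta\sqrt{\frac{(p-1)(h+1)}{N}}.$$
Also $\mathbb E\|Pb_v\|\le\tau/2$ by (2). Thus $\Lambda+\|Pb_v\|/\tau+X/\bar X$ has mean at most $h+3$, where the last term is omitted if $\bar X=0$. We fix an outcome $(J,v)$ with
$$\Lambda\le h+3,\qquad\|Pb_v\|\le(h+3)\tau,\qquad X\le(h+3)\bar X. \tag{7}$$

**Step 2: the currents at $v$ are nearly degenerate.** Change variables to $\xi=\Sigma_J^{-1/2}y$, and put $f_u=\Sigma_J^{1/2}PF_{vu}$. The image $\mu$ of $\mu_J$ has identity covariance, and $\tau\rho_v=\sum_u|\langle\xi,f_u\rangle|$.

Consider the even log-concave probability measure $d\nu=e^{\Lambda-\rho_v}d\mu$. We have $\nu\le e^\Lambda\mu$. Since $D(\nu\|\mu)\ge0$, we also have $\int\rho_v\,d\nu\le\Lambda$. We claim that some subspace $E\subset W$ of dimension at most $d-1$ satisfies
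$$\sum_u\operatorname{dist}(f_u,E)\le C_d\,\tau\Lambda e^{\Lambda/d}. \tag{8}$$

If $\ell<d$, take $E=W$. Otherwise, order the eigenvectors of the covariance of $\nu$ by increasing eigenvalue. Let $E$ be spanned by the first $d-1$ and $E'$ by the first $d$, and let $\eta^2$ be the $d$-th eigenvalue. Markov's inequality, followed by (F1) and (F3) for the marginal of $\mu$ on $E'$, gives
$$\tfrac12\le\nu\{\|P_{E'}\xi\|^2\le2d\eta^2\}\le e^\Lambda\mu\{\|P_{E'}\xi\|^2\le2d\eta^2\}\le C_d\,e^\Lambda\eta^d.$$
Hence $\eta^{-1}\le C_de^{\Lambda/d}$. Under $\nu$, the variance of $\langle\xi,f_u\rangle$ is at least $\eta^2\operatorname{dist}(f_u,E)^2$. By (F3),
$$\eta\sum_u\operatorname{dist}(f_u,E)\le C\sum_u\int|\langle\xi,f_u\rangle|\,d\nu\le C\tau\Lambda,$$
which proves (8).

**Step 3: reduction to $d$ edges.** By (1), some $z$ satisfies $|b_v(z)|=1$. Minimize
$$\sum_u\alpha_u\big(\|P_{W_J}F_{vu}\|+2\operatorname{dist}(f_u,E)\big)$$
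over $\alpha\ge0$, subject to
$$\sum_u\alpha_uP_Ef_u=P_E\Sigma_J^{1/2}Pb_v,\qquad\sum_u\alpha_uF_{vu}(z)=b_v(z).$$
This linear program has at most $d$ equality constraints, its objective is nonnegative, and $\alpha\equiv1$ is feasible. It therefore has an optimal basic solution, with at most $d$ nonzero entries.

Put $x=\sum_u\alpha_uF_{vu}$. The assertions about knots follow from Sect. 2.2, and $\|x\|\ge|x(z)|=1$. On the orthogonal complement of $W_J$ in $W$, the eigenvalues of $\Sigma_J$ are at least $1/4$. Comparing the optimal cost with that of $\alpha\equiv1$, we obtain
$$\|Px\|\le\|P_{W_J}x\|+2\|\Sigma_J^{1/2}Px\|\le X+2\sum_u\operatorname{dist}(f_u,E)+2\|Pb_v\|.$$
Inserting (7) and (8), and using $e^{\Lambda/d}\le C(N/p)^{1/d}$, gives (4). ∎

**Remark 3.1.** With $|B|=p=1$ and $d=3$, the proposition gives a nonzero $x\in\mathcal A_4$ such that
$$\|P_Wx\|\le C(\log N)^{3/2}N^{-1/6}\sqrt{\dim W}\,\|x\|. \tag{9}$$
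Larger $B$ and $p$ are needed only to obtain the correct logarithm when $k$ is large.

### 3.4. Packing the Graph Laplacian UoS Model

The next lemma converts these estimates into a packing.

**Lemma 3.3.** *Let $\mathcal C\subset\mathbb R^N$ be closed under scalar multiplication and addition of constant vectors. Let $s\ge1$ and $b\ge256$ be integers. Suppose that for every subspace $W$ with $1\le\dim W\le sb$, some nonzero $x\in\mathcal C$ satisfies $\|P_Wx\|\le\|x\|/20$. Then there are at least $b^{s/8}$ unit vectors orthogonal to $\mathbf 1$, at mutual distance at least $1$, each of which is a sum of $s$ elements of $\mathcal C$.*

*Proof.* See Appendix A.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every graph with nonnegative weights on $N$ vertices and every $4\le k\le N$, the model $\mathcal A_k$ contains a set $\mathcal X$ of unit vectors orthogonal to $\mathbf 1$, at mutual distance at least $1$, such that*
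$$\log|\mathcal X|\ge c\,k\log(eN/k).$$
*If the graph is connected, then also $\mathcal X\subset\mathcal S_k$.*

*Proof.* First let $G$ be connected. Any $x\perp\mathbf 1$ satisfies $x=L^\dagger(Lx)$, which gives the last assertion. Let $r_0$ be a sufficiently large absolute constant. We distinguish three cases.

*(i) $N/k\le r_0$.* The signals orthogonal to $\mathbf 1$ with knots in a fixed set of size $k$ contain a subspace of dimension $k-1$. By greedy selection and Hoeffding's inequality, there are at least $e^{(k-1)/8}$ sign vectors of length $k-1$ at mutual Hamming distance at least $(k-1)/4$. Normalize them and use them as coordinates in an orthonormal basis of that subspace. This suffices because $\log(eN/k)\le\log(er_0)$.

*(ii) $N/k>r_0$ and $k\le N^{1/8}$.* Take $\mathcal C=\mathcal A_4$, $s=\lfloor k/4\rfloor$ and $b=\lfloor N^{1/8}\rfloor$. For $\dim W\le sb\le N^{1/4}$, the factor in (9) is at most $C(\log N)^{3/2}N^{-1/24}$. If $r_0$ is large, this is at most $1/20$ and $b\ge256$. Lemma 3.3 gives $\mathcal X\subset\mathcal A_k$ with
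$$\log|\mathcal X|\ge\frac s8\log b\ge ck\log N.$$

*(iii) $N/k>r_0$ and $k>N^{1/8}$.* If $r_0$ is large, then $k\ge34$. By Lemma 3.1, choose $B$ of size $\lfloor k/2\rfloor$ with $\Theta\le5r$, where $r=N/|B|\ge2N/k$. Let $\mathcal C$ consist of the signals with at most $17$ knots outside $B$, and set
$$s=\lfloor k/34\rfloor,\qquad b=\lfloor\sqrt r\rfloor,\qquad p=\lceil N/r^3\rceil,\qquad d=16.$$
Then $p\le N/2$, $h\le\log(2er^3)$ and $sb\le|B|\sqrt r=N/\sqrt r$. For $\dim W\le sb$, the right side of (4) is at most
$$C(\log r)^{3/2}\big(r^{3/16}\,r^{-1/4}+5r\cdot r^{-3/2}\big).$$
If $r_0$ is large, this is at most $1/20$ and $b\ge256$. A sum of $s$ elements of $\mathcal C$ has at most $|B|+17s\le k$ knots. Lemma 3.3 thus gives $\mathcal X\subset\mathcal A_k$ with
$$\log|\mathcal X|\ge\frac s8\log b\ge ck\log(eN/k).$$

*Disconnected graphs.* Add weight $\varepsilon>0$ to every pair of distinct vertices. For the resulting connected graph, take a packing of size $\lceil\exp(ck\log(eN/k))\rceil$. Along some sequence $\varepsilon\to0$, each vector of the packing converges and has a fixed knot set. The limits belong to $\mathcal A_k$, and they retain the norms, the separation and the orthogonality to $\mathbf 1$. ∎

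**Remark 3.2.** The theorem fails for $k=2$. On the unweighted cycle, a unit vector in $\mathcal A_2\cap\mathbf 1^\perp$ is affine on the two arcs between its knots. One arc has at least $N/2$ edges, so the total variation of the vector is $O(N^{-1/2})$. Averaging over a bounded number of nearly equal arcs therefore changes it by at most $1/4$. All such vectors lie within $1/4$ of one subspace of bounded dimension, so their $1$-separated subsets have bounded size. We do not settle the case $k=3$.

## 4. Cosparse Models Without the Logarithm

The Laplacian enters Sect. 3 through the signs of the currents at a maximum. The higher-order and parametric operators of [1] lack this property, and the theorem fails for them.

### 4.1. Higher-Order Operators

**Proposition 4.1.** *Let $j\ge2$, $2\le k\le N/2$ and $\delta\in(0,1)$. There is a connected weighted graph on $N$ vertices such that $\mathcal A_k(L^j)$ is a union of $\binom Nk$ distinct $k$-dimensional subspaces, and some matrix with $2k$ rows has the RIP with constant $\delta$ on it.*

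*Proof.* On a connected graph, $L^j$ has kernel $\operatorname{span}(\mathbf 1)$ and range $\mathbf 1^\perp$. Each support of size $k$ thus gives a $k$-dimensional subspace, whose image consists of the zero-sum vectors on that support. These subspaces are distinct.

Take an unweighted clique on the vertices $1,\dots,n_0$, where $n_0=N-2k+1$, and add vertices $z_1,\dots,z_{2k-1}$. Join $z_i$ to each clique vertex $v$ with weight $\varepsilon v^i$. Denote the Laplacian by $L_\varepsilon$. The kernel $K$ of $L_0$ has dimension $2k$, and $L_0^2=n_0L_0$.

We claim that the unit vectors of $\mathcal A_{2k}(L_\varepsilon^j)$ approach $K$ uniformly as $\varepsilon\to0$. By compactness, it suffices to consider a sequence $x_\varepsilon\to x$ with $L_\varepsilon^jx_\varepsilon$ supported in a fixed set $T$ of size $2k$, and to show that $x\in K$.

Let $y=L_0^{j-1}x$. Since $j\ge2$, we have $y=n_0^{-1}L_0^jx$. So $y$ sums to zero and is supported on the clique vertices of $T$. Let $s$ be the number of these vertices. We may assume $s\ge1$, as otherwise $y=0$. At least $s-1$ of the vertices $z_i$ lie outside $T$. For each of them,
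$$0=\varepsilon^{-1}(L_\varepsilon^jx_\varepsilon)(z_i)=\sum_{v=1}^{n_0}v^i\big[(L_\varepsilon^{j-1}x_\varepsilon)(z_i)-(L_\varepsilon^{j-1}x_\varepsilon)(v)\big]\longrightarrow-\sum_{v=1}^{n_0}v^iy(v).$$
Together with $\sum_vy(v)=0$, this gives $s$ equations in $s$ unknowns. Their matrix is a generalized Vandermonde matrix with distinct positive nodes, which is nonsingular by Descartes' rule of signs. Hence $y=0$, and so $x\in K$.

Let the rows of $M$ be an orthonormal basis of $K$. Differences of elements of $\mathcal A_k(L_\varepsilon^j)$ lie in $\mathcal A_{2k}(L_\varepsilon^j)$, so the claim gives the RIP for small $\varepsilon$. ∎

### 4.2. The Generalized Graph Laplacian

On a circulant graph of odd order $N$, the parametric Laplacian of [1, Sect. 4.3] is $L_\alpha=d_\alpha I-A$, where
$$d_\alpha=\sum_{i=1}^{(N-1)/2}2A_{0i}\cos(\alpha i).$$

**Proposition 4.2.** *Let $N$ be odd, $1\le k<N/2$ and $\delta\in(0,1)$. There are a complete circulant graph with positive weights and a real $\alpha$ such that $L_\alpha$ is invertible, and some matrix with $2k$ rows has the RIP with constant $\delta$ on $\mathcal A_k(L_\alpha)$.*

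*Proof.* Let $Q$ be the orthogonal projector onto the $2k$ consecutive Fourier modes with indices $(N+1)/2-k,\dots,(N-1)/2+k$. It is real, symmetric and circulant, and $Q\mathbf 1=0$. Its diagonal entries equal $2k/N$, and all its entries have modulus at most $2k/N<1$. Hence
$$A=\mathbf 1\mathbf 1^T+Q-(1+2k/N)I$$
is a circulant adjacency matrix with positive off-diagonal entries.

The continuous function $d_\alpha$ equals $N-1-2k/N$ at $\alpha=0$ and $-2k/N$ at the selected frequencies. For any $\varepsilon\in(0,1)$ we can therefore choose a real $\alpha$ with $d_\alpha=\varepsilon-2k/N$. Then
$$L_\alpha=(1+\varepsilon)I-\mathbf 1\mathbf 1^T-Q.$$
This matrix has eigenvalue $\varepsilon$ on the range of $Q$, and eigenvalues of modulus at least $1$ on the orthogonal complement.

By the Vandermonde determinant, there is $\kappa>0$, independent of $\varepsilon$, such that $\|Qz\|\ge\kappa\|z\|$ whenever $\|z\|_0\le2k$. For such $z$, the signal $x=L_\alpha^{-1}z$ satisfies
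$$\|(I-Q)x\|\le\|z\|\le(\varepsilon/\kappa)\|Qx\|.$$
Take $\varepsilon\le\kappa\sqrt\delta$, and let the rows of $M$ be an orthonormal basis of the range of $Q$. ∎

**Remark 4.1.** Injectivity alone requires $2k-1$ measurements in Prop. 4.1 and $2k$ in Prop. 4.2, as one sees by adding two subspaces with disjoint supports. In these examples stability costs at most one further measurement.

## 5. Model-based Sampling and Recovery Bounds on Graphs

### 5.1. Stable Sampling

We use the upper bound of [5, Thm. 3], quoted in [1, Sect. 5.2]. A union of $R$ subspaces of dimension at most $K$ admits a matrix with RIP constant $\delta$ and at most $C(\delta)(K+\log R)$ rows.

**Corollary 5.1.** *Let $G$ have nonnegative weights, $N$ vertices and $t$ components, and let $4\le k\le N$.*

*(i) If $M\in\mathbb R^{m\times N}$ satisfies $\|x-x'\|\le\|M(x-x')\|\le D\|x-x'\|$ for all $x,x'\in\mathcal A_k$, then*
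$$m\ge\max\left\{t,\ \frac{c\,k\log(eN/k)}{\log(1+2D)}\right\}.$$

*(ii) The least number of rows of a matrix with RIP constant $\delta$ on $\mathcal A_k$ is of order $t+k\log(eN/k)$, with constants depending only on $\delta$.*

*If $G$ is connected, both statements also hold for $\mathcal S_k$.*

*Proof.* The model $\mathcal A_k$ contains the kernel of $L$, so $m\ge t$. Let $\mathcal X$ be as in Thm. 3.1. The open balls of radius $1/2$ about the points $Mx$, $x\in\mathcal X$, are disjoint and lie in a ball of radius $D+1/2$. Thus $|\mathcal X|\le(1+2D)^m$, which proves (i).

After rescaling $M$, part (i) gives the lower bound in (ii). For the upper bound, $\mathcal A_k$ is a union of at most $\binom Nk$ subspaces of dimension at most $k+t$. On a connected graph the same arguments apply to $\mathcal S_k\supset\mathcal X$. ∎

**Remark 5.1.** On a connected graph and for $k\ge4$, any matrix with the $2k-1$ rows that suffice for uniqueness has $1+2D\ge(eN/k)^{c/2}$. Disconnecting the graph reduces the number of distinct subspaces, as observed in [1], but by (ii) it cannot reduce the order of the sampling cost. To go below this order with the operator $L$, one has to shrink the model, for example by the support restrictions suggested in [1, Sect. 5.2].

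### 5.2. Recovery from Noise

**Corollary 5.2.** *Under the assumptions of Cor. 5.1, let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$ and let $\sigma>0$. Up to absolute constant factors,*
$$\inf_{\hat x}\ \sup_{x\in\mathcal A_k}\mathbb E\|\hat x(x+\sigma\zeta)-x\|^2\ \asymp\ \sigma^2\big(t+k\log(eN/k)\big),$$
*where the infimum is over all estimators.*

*Proof.* Restricting $x$ to the kernel of $L$ gives the lower bound $\sigma^2t$. This suffices if $|\mathcal X|<16$, because $k\log(eN/k)$ is then bounded.

Otherwise, let $x$ be uniform on $\lambda\mathcal X$, where $\lambda^2=\frac12\sigma^2\log|\mathcal X|$. Its mutual information with the observation is at most $\lambda^2/(2\sigma^2)=\frac14\log|\mathcal X|$. By Fano's inequality [17], every decoder errs with probability at least $1/2$. The risk is therefore at least $\lambda^2/8$.

For the upper bound, let $\hat x$ be a point of $\mathcal A_k$ nearest to the observation. Then $\|\hat x-x\|^2\le2\sigma\langle\zeta,\hat x-x\rangle$. The difference $\hat x-x$ lies in one of at most $\binom Nk$ fixed subspaces $Y$ of dimension at most $k+t+1$. Hence $\|\hat x-x\|^2\le4\sigma^2\max_Y\|P_Y\zeta\|^2$. Since $\mathbb E\exp(\|P_Y\zeta\|^2/4)=2^{\dim Y/2}$, the expected maximum is at most $C(k+t+\log\binom Nk)$. ∎

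## 6. Conclusion

For $k\ge4$, the subspace-counting bound for stable sampling of the Laplacian analysis model has the correct order on every graph with nonnegative weights. The same holds for the synthesis model on connected graphs. The number of subspaces alone does not explain this, since the higher-order and parametric Laplacians can have equally many subspaces and need only $2k$ measurements. We have not optimized the constants. It remains open whether the packing theorem holds for $k=3$, and which graphs retain the logarithmic lower bound for the powers of $L$.

## Appendix A

**Proof of Lemma 3.1.** Fix $B$ and $z,v\in U$. Let $\theta=g_z(v)/g_v(v)$, which is the probability that the walk from $z$ reaches $v$ before $B$. We regard functions that vanish on $B$ as functions on $V'$. By symmetry of the Green's functions, $F_{vu}(z)=w_{vu}(g_z(v)-g_z(u))$.

Write $g_z=\varphi+\theta g_v$. If $z=v$, then $\varphi=0$. Otherwise $\varphi$ vanishes on $B\cup\{v\}$ and satisfies $L\varphi=e_z$ on $U\setminus\{v\}$, so $\varphi\ge0$. In that case
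$$\sum_uw_{vu}|\varphi(v)-\varphi(u)|=-(L\varphi)(v)=\theta.$$
Since $g_v$ is maximal at $v$, we also have $\sum_uw_{vu}|g_v(v)-g_v(u)|=1$. Therefore $\sum_u|F_{vu}(z)|\le2\theta$. At the vertex $o$, all terms $F_{ou}(z)$ are nonpositive, so $\sum_u|F_{ou}(z)|=1$ by (1).

Let $R$ be the number of distinct vertices visited before the walk reaches $B$. Summing over $v$ gives $T_z\le1+2\mathbb E_zR\le3\mathbb E_zR$ for $z\in U$. For $z\in B$ we have $T_z=0$.

Now choose $B$ uniformly among the sets of size $s$, independently of the walk on $G$. The event $R\ge i$ requires the first $i$ distinct vertices of the walk to avoid $B$, so it has probability at most $(1-s/N)^i$. Hence
$$\mathbb ET_z^2\le9\sum_{i\ge1}(2i-1)(1-s/N)^i\le18(N/s)^2.$$
Averaging over $z$ shows that some $B$ has $\Theta^2\le18(N/s)^2$. ∎

**Proof of Lemma 3.3.** We construct $x_1,\dots,x_{sb}\in\mathcal C$ successively. At step $i$, apply the hypothesis to $W_i=\operatorname{span}(\mathbf 1,x_1,\dots,x_{i-1})$. Subtract the mean from the resulting signal and rescale it, so that
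$$x_i=q_i+z_i,\qquad x_i\perp\mathbf 1,\qquad q_i\perp W_i,\quad\|q_i\|=1,\qquad z_i\in W_i,\quad\|z_i\|\le1/19.$$
Since $q_i\in W_{i+1}$, the vectors $q_i$ are orthonormal.

Split the indices into $s$ blocks of size $b$, and consider the sets $T$ containing one index from each block. A fraction at most $2^sb^{-s/4}$ of them share more than $s/4$ indices with a given one. Greedy selection gives at least $2^{-s}b^{s/4}\ge b^{s/8}$ such sets with pairwise intersections of size at most $s/4$.

For each selected $T$, averaging the squared norm over random signs shows that there are signs $\epsilon_i$ with $\|\sum_{i\in T}\epsilon_iz_i\|\le\sqrt s/19$. Put
$$q_T=s^{-1/2}\sum_{i\in T}\epsilon_iq_i,$$
and let $x_T$ be the normalization of $\sum_{i\in T}\epsilon_ix_i$. Then $\|q_T\|=1$ and $\|x_T-q_T\|\le2/19$. For distinct selected sets, $\langle q_T,q_{T'}\rangle\le1/4$. Therefore
$$\|x_T-x_{T'}\|\ge\sqrt{3/2}-4/19>1.$$
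Each $x_T$ is orthogonal to $\mathbf 1$ and is a sum of $s$ elements of $\mathcal C$. ∎
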